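# Sample-Wise Optimal Generalization Bounds for Matrix Completion Via Constrained Factorization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We determine, on every sample and within a factor of 8, the Rademacher complexity of rank-$K$ factorizations with $L_1$ and $L_\infty$ constraints. The resulting generalization bound implies that of Moridomi, Hatano and Takimoto and can be smaller by an unbounded factor. For the absolute loss with noisy ratings, it is the minimax rate under every sampling distribution. We also give matching upper and lower bounds for an arbitrary finite set of model preferences and for other dual pairs of norms.

**key words:** matrix completion, collaborative filtering, Rademacher complexity, generalization error bound, minimax lower bound

## 1. Introduction

In collaborative filtering, we observe $T$ entries of an $N\times M$ matrix of ratings and predict the others by a product $UV^{\mathsf T}$, where $U\in\mathbb R^{N\times K}$ and $V\in\mathbb R^{M\times K}$. Moridomi, Hatano and Takimoto [1] study the case where the rows of $U$ are probability vectors and the columns of $V$ lie in the convex hull of a finite set $\mathcal P\subseteq[-B,B]^M$. Their main theorem bounds the Rademacher complexity by

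$$O\Big(B\sqrt{(K\ln|\mathcal P|+N\ln K)/T}\Big).\tag{1}$$

For $\mathcal P=\{-B,B\}^M$ this is $O(B\sqrt{(MK+N\ln K)/T})$, and they show that a balanced sample attains this order for large $T$.

That lower bound concerns one set $\mathcal P$ and one kind of sample, and it does not rule out better learning algorithms. In this paper we remove these three restrictions.

**$L_1$ and $L_\infty$ constraints:** For $\mathcal P=\{-B,B\}^M$, we give an explicit function $\Phi$ of the observation counts such that the complexity of *every* sample lies between $B\Phi/(4T)$ and $2B\Phi/T$ (Theorems 1 and 5). If user $i$ occurs $r_i$ times, item $j$ occurs $c_j$ times, and no entry is repeated, then

$$\Phi=\sum_i\sqrt{r_i\min(r_i,\lfloor\log_2K\rfloor)}+\sum_j\sqrt{c_j\min(c_j,K)}.$$

At the expected counts, $\Phi$ gives the minimax excess risk under the absolute loss with noisy ratings, for every sampling distribution and every $T$ (Theorem 6).

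**Convex combination constraints:** For every finite $\mathcal P$ and all user counts $(r_i)$, we determine the largest possible complexity up to universal constants (Theorems 3 and 7). Both terms of (1) are replaced by quantities that can be much smaller.

**Other norm constraints:** If the rows of $V$ are bounded in $L_q$, $2<q<\infty$, and those of $U$ in the dual norm, then $MK+N\ln K$ becomes $MK^{1-2/q}+N\min(q,\ln K)$. A sample-wise form of this bound is tight for each fixed $q$ on all samples without repeated entries (Theorems 4 and 8). This addresses the question on other norms raised in [1].

## 2. Related Work

Srebro and Shraibman [2] bound the complexity of the max-norm unit ball by $O(\sqrt{(N+M)/T})$. Foygel et al. [3] handle non-uniform sampling by changing the class to a weighted trace-norm ball. We keep the class fixed.

The closest sample-wise result that we know is due to Adamczak et al. [4, Proposition 1.8]. They determine the expected $\ell_\infty\to\ell_1$ norm of a Gaussian matrix with independent entries of arbitrary variances, which corresponds to rank one. With Grothendieck's inequality, this bounds our complexity by $O(B\sqrt K(\sum_i\sqrt{r_i}+\sum_j\sqrt{c_j})/T)$. The logarithmic dependence on $K$ in the user term is lost.

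Related classes arise in multi-task learning. Mansour et al. [5] bound the generalization error of $K$ models shared by $N$ users by the complexities of the clusters plus $O(\sqrt{N\ln K/T})$. Deng and Qiao [6] prove a VC dimension bound of $O(Kd+N\log K)$ for a base class of dimension $d$. Klopp et al. [7] find minimax rates for clustered matrices under uniform sampling and squared error. These bounds do not adapt to unequal user counts in the way ours do.

Several of our devices are borrowed. Lemma 1 adapts the hierarchical first-moment bound for the generalized random energy model [8]. On integer vectors, the functional $F_h$ below is the $K$-functional used by Montgomery-Smith [9], who also relates it to partitions. The two block constructions in Lemma 5 extend those of [1], and a union bound over user assignments as in Lemma 3 appears in [5]. Section 4.3 uses exponential rescaling [10] and signed hashing [11].

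## 3. Preliminaries

Throughout, $K\ge2$ and $H=\lfloor\log_2K\rfloor$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ refer to universal constants.

### 3.1 Problem Setting

We consider three classes of matrices $UV^{\mathsf T}$.

- In $\mathcal X_K(\mathcal P)$, the rows of $U$ are probability vectors and the columns of $V$ lie in $\mathrm{conv}(\mathcal P)$, where $\mathcal P\subset\mathbb R^M$ is finite and nonempty. We write $\mathcal X_K=\mathcal X_K(\{-B,B\}^M)$.
- In $\tilde{\mathcal X}_K$, we require $\|U_{i,:}\|_1\le1$ and $\|V_{j,:}\|_\infty\le B$. Thus $\mathcal X_K\subseteq\tilde{\mathcal X}_K$.
- In $\mathcal X_{K,q}$, we require $\|U_{i,:}\|_{q'}\le1$ and $\|V_{j,:}\|_q\le B$, where $1/q+1/q'=1$.

A sample $S$ consists of positions $(i_t,j_t)$, $t\in[T]$, with their ratings. Let $n_{ij}$ count the occurrences of $(i,j)$, and let $r_i=\sum_jn_{ij}$ and $c_j=\sum_in_{ij}$. With independent uniform signs $\sigma_t$, put

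$$W_S(\mathcal X)=\mathbb E\sup_{\hat X\in\mathcal X}\sum_t\sigma_t\hat X_{i_t,j_t},\qquad \hat R_S(\mathcal X)=W_S(\mathcal X)/T.$$

As in [1], bilinearity lets us restrict both factors to extreme points. For $\mathcal X_K(\mathcal P)$, row $i$ is then $p_{\kappa(i)}$, with $\kappa:[N]\to[K]$ and $p_1,\dots,p_K\in\mathcal P$. For $\tilde{\mathcal X}_K$, each row of $U$ has $2K$ choices and each row of $V$ has $2^K$.

### 3.2 Deriving Generalization Bounds

Suppose that the positions are drawn independently from $D$, and that the loss is bounded and $L$-Lipschitz. Write $\ell$ and $\hat\ell_S$ for the expected and empirical losses. With probability at least $1-\delta$, all $\hat X\in\mathcal X$ satisfy

$$\ell(\hat X)\le\hat\ell_S(\hat X)+2L\hat R_S(\mathcal X)+O\big(\sqrt{\ln(2/\delta)/T}\big).\tag{2}$$

The same holds with $\mathbb E\hat R_S$ in place of $\hat R_S$. Empirical risk minimization has expected excess risk at most $2L\,\mathbb E\hat R_S$ [12].

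We use the following standard results.

- **Massart's lemma** [12]. For finite $Q$, $\mathbb E\max_{x\in Q}\langle\sigma,x\rangle\le\sqrt{2\ln|Q|}\max_{x\in Q}\|x\|_2$.
- **Khintchine's inequality** [13]. $\mathbb E|\sigma_1+\dots+\sigma_t|\ge\sqrt{t/2}$.
- **Convex concentration** [14, Ch. 6]. If $G$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, then $\Pr(G(\sigma)>\mathbb EG+t)\le e^{-t^2/(8\Lambda^2)}$.
- **Talagrand's minoration** [13, Ch. 4]. Let $\omega=\mathbb E\max_{x\in Q}|\langle\sigma,x\rangle|$ and $\varepsilon>0$. Then $Q$ is covered by at most $\exp(C^2\omega^2/\varepsilon^2)$ translates of $C\omega\mathbb B_1+\varepsilon\mathbb B_2$, where $\mathbb B_1,\mathbb B_2$ are the $L_1$ and $L_2$ unit balls.
- **Grothendieck's inequality** (see [2]). If $u_i,v_j$ lie in the unit ball of a real Hilbert space, then $(\langle u_i,v_j\rangle)_{ij}$ lies in twice the convex hull of the rank-one sign matrices.

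### 3.3 The Complexity Functional

For a non-negative vector $x$ and an integer $h\ge1$, define

$$F_h(x)=\max\Big\{\sum_l\sqrt{x_lw_l}\ :\ 0\le w_l\le\min(1,x_l),\ \sum_lw_l\le h\Big\}.$$

For a non-negative $N\times M$ matrix $x$, define

$$\Phi(x)=\sum_iF_H(x_{i,:})+\sum_jF_K(x_{:,j}).$$

The objective is jointly concave in $(x,w)$ and the constraints are jointly convex. Hence $F_h$ and $\Phi$ are concave. The Cauchy–Schwarz inequality gives

$$F_h(x)\le\sqrt{\|x\|_1\min(\|x\|_1,h)}.\tag{3}$$

Equality holds if all $x_l\le1$, as we see by taking $w$ proportional to $x$.

For integer $x$, the value $F_h(x)$ is the maximum of $\langle\sqrt x,z\rangle$ over $\|z\|_\infty\le1$, $\|z\|_2\le\sqrt h$, where the square root is taken entrywise. Norm duality gives

$$F_h(x)=\min_{0\le y\le\sqrt x}\big(\|\sqrt x-y\|_1+\sqrt h\,\|y\|_2\big).\tag{4}$$

The restriction on $y$ is harmless, because clipping $y$ to this range increases neither norm.

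## 4. Generalization Bounds for the Hypothesis Classes

### 4.1 Matrix Factorization with $L_1$ and $L_\infty$ Norm Constraints

Massart's lemma uses one exponential-moment parameter for the whole class. The following lemma gives each user and each item its own parameter.

**Lemma 1.** *Let $z$ range over a product of finite sets $\Omega_1\times\dots\times\Omega_m$. Consider finitely many functions $f_\alpha$, where $|f_\alpha|\le y_\alpha$ and $f_\alpha$ depends only on the coordinates in a nonempty set $A_\alpha\subseteq[m]$. Let the $\xi_\alpha$ be independent, with $\mathbb Ee^{\theta\xi_\alpha}\le e^{\theta^2/2}$ for all real $\theta$. Then*

$$\mathbb E\max_z\sum_\alpha\xi_\alpha f_\alpha(z)\le\sum_{v=1}^m\Big(2\ln|\Omega_v|\sum_{\alpha:v\in A_\alpha}y_\alpha^2\Big)^{1/2}.$$

*Proof.* Take any positive numbers $\beta_v$, and reorder the coordinates so that $\beta_1\le\dots\le\beta_m$. Let $Y_v(z_1,\dots,z_v)$ be the sum of the terms $\xi_\alpha f_\alpha$ with $\max A_\alpha=v$. Put

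$$d_v=\sum_{\alpha:v\in A_\alpha}y_\alpha^2,\qquad \gamma_v=\sum_{u\ge v}\Big(\frac{\ln|\Omega_u|}{\beta_u}+\frac{\beta_ud_u}{2}\Big).$$

Define $G_{m+1}=0$ and $G_v(z_1,\dots,z_{v-1})=\max_{z_v}(Y_v+G_{v+1})$. We show by downward induction that $\mathbb Ee^{\beta_vG_v}\le e^{\beta_v\gamma_v}$ for all fixed $z_1,\dots,z_{v-1}$.

First, $\mathbb Ee^{\beta_vG_{v+1}}\le e^{\beta_v\gamma_{v+1}}$. This is trivial for $v=m$, and otherwise follows from the induction hypothesis, $\beta_v\le\beta_{v+1}$, and Jensen's inequality. For fixed $z_1,\dots,z_v$, the variables $Y_v$ and $G_{v+1}$ involve disjoint sets of the $\xi_\alpha$. Therefore

$$\mathbb Ee^{\beta_vG_v}\le\sum_{z_v}\mathbb Ee^{\beta_vY_v}\,\mathbb Ee^{\beta_vG_{v+1}}\le|\Omega_v|e^{\beta_v^2d_v/2+\beta_v\gamma_{v+1}}=e^{\beta_v\gamma_v}.$$

Thus $\mathbb EG_1\le\gamma_1$. The value $\gamma_1$ does not depend on the ordering, so we may optimize each $\beta_v$ separately. ∎

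**Theorem 1.** *For every sample $S$,*

$$\hat R_S(\mathcal X_K)\le\hat R_S(\tilde{\mathcal X}_K)\le 2B\,\Phi(n)/T.$$

*Proof.* By scaling, let $B=1$. Let the rows of $y'$ be minimizers in (4) for $F_H(n_{i,:})$, and let the columns of $y''$ be minimizers for $F_K(n_{:,j})$. Put $y_{ij}=\min(y'_{ij},y''_{ij})$.

For $n_{ij}>0$, let $\xi_{ij}=n_{ij}^{-1/2}\sum_{t:(i_t,j_t)=(i,j)}\sigma_t$. These variables satisfy the hypothesis of Lemma 1, and $\mathbb E|\xi_{ij}|\le1$. In the sum $\sum_{ij}\sqrt{n_{ij}}\,\xi_{ij}\hat X_{ij}$, split $\sqrt{n_{ij}}$ into $\sqrt{n_{ij}}-y_{ij}$ and $y_{ij}$. Bound the first part using $|\hat X_{ij}|\le1$. Apply Lemma 1 to the second, with the rows of $U$ and $V$ as coordinates. This gives

$$W_S(\tilde{\mathcal X}_K)\le\sum_{ij}(\sqrt{n_{ij}}-y_{ij})+\sqrt{2\ln(2K)}\sum_i\|y'_{i,:}\|_2+\sqrt{2K\ln2}\sum_j\|y''_{:,j}\|_2.$$

We have $\sqrt{n_{ij}}-y_{ij}\le(\sqrt{n_{ij}}-y'_{ij})+(\sqrt{n_{ij}}-y''_{ij})$ and $\ln(2K)\le2H$. By (4), the right side is at most $2\Phi(n)$. ∎

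Concavity gives $\mathbb E\Phi(n)\le\Phi(TD)$. Together with (2), this proves the following.

**Corollary 2.** *With probability at least $1-\delta$, all $\hat X\in\tilde{\mathcal X}_K$ satisfy*

$$\ell(\hat X)\le\hat\ell_S(\hat X)+4LB\,\Phi(n)/T+O\big(\sqrt{\ln(2/\delta)/T}\big).$$

*The same holds with $\Phi(TD)$ in place of $\Phi(n)$.*

By (3), $\Phi(n)\le\sqrt{NHT}+\sqrt{MKT}$, so we recover the order in [1]. For an example of the gain, suppose that the marginals of $D$ are proportional to $i^{-a}$ and $j^{-a}$, with $1<a<2$, and that $T\ge K$. Applying (3) and splitting the sums at index $(T/K)^{1/a}$ gives

$$\Phi(TD)/T=O_a\big((K/T)^{1-1/a}\big).$$

This is independent of $N$ and $M$, whereas (1) gives no information when $T\le MK$.

### 4.2 Matrix Factorization with Convex Combination Constraints

Now let $\mathcal P$ be arbitrary. For an item sequence $J=(j_1,\dots,j_t)$ and a nonempty $Q\subseteq\mathcal P$, let $b_J(Q)=\mathbb E\max_{p\in Q}\sum_s\sigma_sp_{j_s}$. Define

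$$\phi(t)=\max_{|J|=t}b_J(\mathcal P),\qquad \phi_k(t)=\max_{|J|=t,\ |Q|\le k}b_J(Q).$$

Both functions vanish at $0$ and are nondecreasing and subadditive. By the Jensen and Khintchine inequalities, repeating $J$ a total of $s$ times multiplies $b_J(Q)$ by at least $\sqrt{s/2}$. Extending $J$ to length $t'\ge t$ by repetition and padding therefore multiplies it by at least $\frac12\sqrt{t'/t}$. Thus, for $\psi\in\{\phi,\phi_k\}$ and $1\le t\le t'$,

$$\tfrac12\sqrt{t'/t}\;\psi(t)\le\psi(t')\le2(t'/t)\,\psi(t).\tag{5}$$

Order the users so that $r_1\ge r_2\ge\cdots$, with $r_i=0$ for $i>N$. Put $T_0=\sum_{i>K}r_i$ and

$$\Psi(r)=\sum_{i\le K}\phi(r_i)+K\phi(\lceil T_0/K\rceil)+\sum_i\phi_K(r_i).$$

We need two lemmas to bound $W_S$ by $\Psi$.

**Lemma 2.** *Let $A\subset\mathbb R^t$ be finite and nonempty, and let $k\ge2$. There is $Q\subseteq A$ with $|Q|\le k$ such that every $x\in A$ can be written as $x^0+x^1+x^2$, where $x^0\in Q$ and*

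$$\|x^1\|_1+\sqrt{\ln k}\,\|x^2\|_2\lesssim\mathbb E\max_{z\in Q}\langle\sigma,z\rangle.$$

*Proof.* We may assume $|A|>k$. Use the norm $\|z\|=\min_{z'+z''=z}(\|z'\|_1+\sqrt{\ln k}\|z''\|_2)$. Form $Q$ by choosing $k$ points in turn, each farthest from those already chosen. If $\eta$ is the largest distance from a point of $A$ to $Q$, then the points of $Q$ are pairwise at least $\eta$ apart.

Translate $Q$ to contain $0$. This preserves $\mathbb E\max_Q\langle\sigma,z\rangle$, and the quantity $\omega>0$ in Talagrand's minoration is now at most twice that expectation. With $\varepsilon=2C\omega/\sqrt{\ln k}$, at most $k^{1/4}<k$ translates cover $Q$. Two points share a translate, so $\eta\le6C\omega$. ∎

Apply Lemma 2 to a set of at most $K$ vectors, and apply Massart's lemma to the parts $x^2$. We obtain

$$\phi_K(t)\lesssim\phi_k(t)\qquad\text{if }2\le k\le K\le k^4.\tag{6}$$

**Lemma 3.** *If $S$ has at most $T'$ examples from at most $N'$ users, each with at most $\rho$ examples, then*

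$$W_S(\mathcal X_K(\mathcal P))\le2K\phi(\lceil T'/K\rceil)+CN'\phi_K(\rho).$$

*Proof.* Let $x_i(p)$ list the coordinates of $p$ at the examples of user $i$, and let $\sigma^{(i)}$ list their signs. Apply Lemma 2 with $k=K$ to $\{x_i(p):p\in\mathcal P\}$ for each $i$. Define

$$Z(\sigma)=\sum_i\max_p\langle\sigma^{(i)},x_i^0(p)+x_i^1(p)\rangle,$$

$$G_\kappa(\sigma)=\max_{p_1,\dots,p_K}\sum_i\langle\sigma^{(i)},x_i^2(p_{\kappa(i)})\rangle.$$

Then $W_S\le\mathbb EZ+\mathbb E\max_\kappa G_\kappa$ and $\mathbb EZ\lesssim N'\phi_K(\rho)$.

Fix $\kappa$, and let $T_k$ count the examples whose user is assigned to $k$. Substituting $x^2=x-x^0-x^1$ and using the subadditivity of $\phi$, we get

$$\mathbb EG_\kappa\le\sum_k\phi(T_k)+\mathbb EZ(-\sigma)\le2K\phi(\lceil T'/K\rceil)+\mathbb EZ.$$

Each $G_\kappa$ is convex, with Lipschitz constant at most $C\phi_K(\rho)\sqrt{N'/\ln K}$. Convex concentration and a union bound over the at most $K^{N'}$ assignments give $\mathbb E\max_\kappa(G_\kappa-\mathbb EG_\kappa)\lesssim N'\phi_K(\rho)$. ∎

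**Theorem 3.** *Every sample with user counts $r$ satisfies $\hat R_S(\mathcal X_K(\mathcal P))\lesssim\Psi(r)/T$.*

*Proof.* The quantity $W_S$ is subadditive under splitting the sample, and it cannot decrease when one user is split into several users. The first $K$ users contribute at most $\sum_{i\le K}\phi(r_i)$, so assume $T_0\ge1$.

Number the remaining examples $1,\dots,T_0$, user by user, in nondecreasing order of $r_i$. Let $a(t)$ be the count $r_i$ of the user who owns example $t$. Split the examples into blocks $I_b=[2^b,2^{b+1})\cap[T_0]$. The blocks with $2^b<K$ contain fewer than $2K$ examples in total, so they contribute at most $2K\phi(1)\le2K\phi(\lceil T_0/K\rceil)$.

For $K\le2^b\le T_0$, put $\rho_b=\min(a(2^b),2^b)$. All but at most two of the users meeting $I_b$ have at least $\rho_b$ examples in it. We can therefore split $I_b$ among at most $4\cdot2^b/\rho_b$ users with at most $\rho_b$ examples each. By Lemma 3, the block contributes at most

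$$2K\phi(\lceil2^b/K\rceil)+C\,2^b\phi_K(\rho_b)/\rho_b.$$

By (5), the first term is at most $4K\sqrt{2^{b+1}/T_0}\,\phi(\lceil T_0/K\rceil)$. These terms sum to $O(K\phi(\lceil T_0/K\rceil))$. For the second term there are two cases.

If $\rho_b=a(2^b)$, then (5) gives

$$2^b\,\frac{\phi_K(\rho_b)}{\rho_b}\le4\sum_{2^{b-1}<t\le2^b}\frac{\phi_K(a(t))}{a(t)}.$$

The ranges of $t$ are disjoint, so the total over these blocks is at most $4\sum_i\phi_K(r_i)$.

Otherwise $\rho_b=2^b<r_i$, where $i$ owns example $2^b$. Then $2^b\phi_K(\rho_b)/\rho_b=\phi_K(2^b)\le2\sqrt{2^b/r_i}\,\phi_K(r_i)$. For each $i$, these terms sum to $O(\phi_K(r_i))$. ∎

For $\mathcal P\subseteq[-B,B]^M$, Massart's lemma gives $\phi(t)\le B\sqrt{2t\ln|\mathcal P|}$ and $\phi_K(t)\le B\sqrt{2t\ln K}$. Since $K\lceil T_0/K\rceil\le T$, Theorem 3 implies (1).

More generally, suppose that $\phi(t)\lesssim B\sqrt{dt}$, as holds for subsets of $\{-B,B\}^M$ of VC dimension $d$ [14, Ch. 13]. Then

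$$\hat R_S(\mathcal X_K(\mathcal P))\lesssim B\sqrt{\frac{Kd}{T}}+\frac{B\sqrt{\min(d,\ln K)}}{T}\sum_i\sqrt{r_i}.$$

For the signed unit vectors considered in [1, Corollary 4], we have $\phi(t)\le\sqrt t$. Theorem 3 then gives $O(\sqrt{N/T})$, with no dependence on $K$ or $M$.

### 4.3 Matrix Factorization with Other Norm Constraints

For $2<q<\infty$, define

$$\Phi_q(S)=\sum_i\sqrt{r_i\min(r_i,q,H)}+\sum_j\sqrt{c_j}\,\min(c_j,K)^{1/2-1/q}.$$

We reduce $\mathcal X_{K,q}$ to the classes of Section 4.1. In the next lemma and in the proof of Theorem 4, we take $B=1$.

**Lemma 4.** *Suppose that each $u_i$ is a signed unit vector $\pm\mathbf e_k$, and that each $v_j\in[-1,1]^K$ has at most $s$ nonzero entries, where $s\ge2$. Then $(\langle u_i,v_j\rangle)_{ij}\in e\cdot\mathrm{conv}(\tilde{\mathcal X}_s)$.*

*Proof.* Choose a uniformly random map $\chi:[K]\to[s]$ and independent signs $\epsilon_k$. Replace $\pm\mathbf e_k$ by $\pm\epsilon_k\mathbf e_{\chi(k)}$.

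For $v_j\ne0$, let $\pi_j=(1-1/s)^{|\mathrm{supp}\,v_j|-1}\ge1/e$. Replace $v_j$ by the vector in $\mathbb R^s$ whose $b$-th entry is $\epsilon_kv_{jk}/\pi_j$ if $k$ is the only support element mapped to $b$, and is $0$ otherwise. Zero vectors stay zero.

The new matrix lies in $e\tilde{\mathcal X}_s$. Cross terms vanish on averaging over $\epsilon$, and each support element is alone with probability $\pi_j$. The expectation is therefore the original matrix. ∎

**Theorem 4.** *For $2<q<\infty$ and every sample $S$,*

$$\hat R_S(\mathcal X_{K,q})\lesssim\frac{q}{q-2}\cdot\frac{B\,\Phi_q(S)}T\lesssim\frac{qB}{q-2}\sqrt{\frac{MK^{1-2/q}+N\min(q,\ln K)}T}.$$

*Proof.* Denote the rows of the factors by $u_i$ and $v_j$. By linearity in $u_i$, it suffices to consider $\|u_i\|_{q'}=1$.

Let $E_1,\dots,E_K$ be independent standard exponential variables, and let $\kappa(i)$ minimize $E_k/|u_{ik}|^{q'}$. Then $\Pr(\kappa(i)=k)=|u_{ik}|^{q'}$, and the minimum is standard exponential and independent of $\kappa(i)$. Put $\tilde u_i=\mathrm{sgn}(u_{i,\kappa(i)})\mathbf e_{\kappa(i)}$ and $\tilde v_{jk}=v_{jk}E_k^{-1/q}$. Since $q'-q'/q=1$ and $\Pr(E_k<x)\le x$,

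$$\mathbb E\langle\tilde u_i,\tilde v_j\rangle=\Gamma(1-1/q)\langle u_i,v_j\rangle,\qquad\sum_k\Pr(|\tilde v_{jk}|>t)\le t^{-q}.\tag{7}$$

Let $m_0=\lceil(\log_2K)/q\rceil$. Set $s_m=\lceil2^{qm+1}\rceil$ for $1\le m<m_0$, and $s_{m_0}=K$. Split $\tilde v_j=\sum_{m=0}^{m_0}v_j^{(m)}$ as follows.

- For $1\le m<m_0$, the vector $v_j^{(m)}$ keeps the first $s_m$ entries with magnitude in $(2^{-m},2^{1-m}]$, or all of them if there are fewer.
- The vector $v_j^{(m_0)}$ keeps all entries of magnitude at most $2^{1-m_0}$.
- The vector $v_j^{(0)}$ keeps the rest.

By (7), entries of magnitude above $1$ contribute at most $1+\int_1^\infty2t^{1-q}dt=q/(q-2)$ to $\mathbb E\|v_j^{(0)}\|_2^2$. The number $\nu$ of entries in the $m$-th magnitude range is a sum of independent indicators, with mean and variance at most $\mu=2^{qm}$. Hence

$$\mathbb E(\nu-2\mu)_+\le\mathbb E(\nu-\mathbb E\nu)^2/(4\mu)\le1/4,$$

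and the excess entries of that range contribute at most $4^{-m}$. So $\mathbb E\|v_j^{(0)}\|_2^2\le2q/(q-2)$.

Apply Grothendieck's inequality to part $0$, in the Hilbert space of square-integrable random vectors. Apply Lemma 4 to parts $1,\dots,m_0-1$. Part $m_0$ lies directly in $2^{1-m_0}\tilde{\mathcal X}_K$. Taking expectations in (7), we get

$$\Gamma(1-1/q)\,UV^{\mathsf T}\in2\sqrt{\tfrac{2q}{q-2}}\;\mathrm{conv}(\tilde{\mathcal X}_2)+\sum_{m=1}^{m_0}e\,2^{1-m}\mathrm{conv}(\tilde{\mathcal X}_{s_m}).$$

Here $\Gamma(1-1/q)\ge1$ and $2\le s_m\le3\min(2^{qm},K)$. We bound $W_S$ of each summand by Theorem 1 and (3).

The first summand contributes $O(\sqrt{q/(q-2)}\,\Phi_q)$. In the others, $\log_2s_m\lesssim m\min(q,H)$ and $\sum_m2^{-m}\sqrt m<\infty$, which handles the user terms. For the item terms, let $x=\min(c_j,K)\ge1$. Splitting the sum where $2^{qm}$ passes $x$ gives

$$\sum_{m\ge1}2^{-m}\sqrt{\min(x,2^{qm})}\le\Big(\frac1{1-2^{1-q/2}}+2\Big)x^{1/2-1/q}\lesssim\frac q{q-2}\,x^{1/2-1/q}.$$

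This proves the first inequality. The second follows from the Cauchy–Schwarz inequality. ∎

## 5. Matching Lower Bounds

### 5.1 Every Sample and Every Distribution

Let $g(t)=\min(t,\sqrt t)$, and write $x(A)$ for the sum of the entries of $x$ indexed by $A$.

**Lemma 5.** *For every non-negative matrix $x$, there is a partition $\Pi$ of $[N]\times[M]$ such that $\mathcal X_K$ contains every $\pm B$ matrix that is constant on the cells of $\Pi$, and*

$$\sum_{A\in\Pi}g(x(A))\ge\Phi(x)/(2\sqrt2).$$

*Proof.* First let $x$ be a vector. Color its indices independently and uniformly with $h$ colors, obtaining classes $A_1,\dots,A_h$. We claim that

$$\mathbb E\sum_bg(x(A_b))\ge F_h(x)/\sqrt2.\tag{8}$$

Let $w$ attain $F_h(x)$. The sum $\sum_{l\in A_b}\sqrt{x_lw_l}$ is at most $x(A_b)$ and at most $\sqrt{x(A_b)w(A_b)}$. It is therefore at most $g(x(A_b))\sqrt{\max(1,w(A_b))}$.

Let $Z_l$ be the total $w$-weight of the other indices with the same color as $l$. Since $w_l\le1$,

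$$\sum_bg(x(A_b))\ge\sum_l\frac{\sqrt{x_lw_l}}{\sqrt{1+Z_l}}.$$

As $\mathbb EZ_l\le1$, Jensen's inequality proves (8).

Now let $x$ be a matrix. Summing (8) over rows shows that, for some $\chi:[M]\to[H]$, the cells $\{i\}\times\chi^{-1}(b)$ have total $g$-value at least $\sum_iF_H(x_{i,:})/\sqrt2$. Summing over columns shows that, for some $\kappa:[N]\to[K]$, the cells $\kappa^{-1}(k)\times\{j\}$ have total $g$-value at least $\sum_jF_K(x_{:,j})/\sqrt2$.

For either partition, a $\pm B$ matrix that is constant on cells has at most $K$ distinct rows, because $2^H\le K$. It thus belongs to $\mathcal X_K$. Take the better of the two partitions. ∎

**Theorem 5.** *For every sample $S$, $\hat R_S(\mathcal X_K)\ge B\,\Phi(n)/(4T)$.*

*Proof.* Apply Lemma 5 to $n$ and choose the best sign on each cell. Khintchine's inequality gives $W_S(\mathcal X_K)\ge B\sum_A\sqrt{n(A)/2}\ge B\Phi(n)/4$. ∎

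The same partition gives a lower bound for all learners when ratings are noisy. Let each position be drawn from $D$, and let its rating $Y\in[-B,B]$ be drawn from an unknown conditional law. Put $\ell(\hat X)=\mathbb E|\hat X_{ij}-Y|$. For $\mathcal X\in\{\mathcal X_K,\tilde{\mathcal X}_K\}$, define

$$\mathcal E(D,T)=\inf_{\text{learners}}\ \sup_{\text{conditional laws}}\Big(\mathbb E\,\ell(\hat X)-\min_{X\in\mathcal X}\ell(X)\Big).$$

The learner sees $T$ independent examples. It may know $D$, use randomness, and output any real matrix.

**Theorem 6.** *For every $D$ and $T$,*

$$\frac{B\,\Phi(TD)}{20\,T}\le\mathcal E(D,T)\le\frac{4B\,\Phi(TD)}T.$$

*Empirical risk minimization attains the upper bound without knowing $D$.*

*Proof.* The upper bound follows from Section 3.2, Theorem 1 and the concavity of $\Phi$. For the lower bound we use Assouad's method [15], with $B=1$.

Apply Lemma 5 to $x=TD$. Give each cell $A$ an independent uniform sign $s_A$, and set $\theta_A=\frac12\min(1,x(A)^{-1/2})$. On $A$, let $Y\in\{-1,1\}$ have mean $s_A\theta_A$.

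Clipping predictions to $[-1,1]$ cannot increase the loss, which then equals $1-\hat X_{ij}Y$. The matrix with value $s_A$ on each cell $A$ lies in $\mathcal X$. Hence the excess risk is at least

$$\sum_A\theta_A\sum_{(i,j)\in A}D_{ij}(1-s_A\hat X_{ij}).$$

Fix all signs except $s_A$. The two possible laws of the sample have Kullback–Leibler divergence

$$x(A)\,\theta_A\ln\frac{1+\theta_A}{1-\theta_A}\le4x(A)\theta_A^2\le1.$$

By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Thus $\mathbb E[s_A\hat X_{ij}]\le1/\sqrt2$. Since $\theta_AD(A)=g(x(A))/(2T)$, the average excess risk is at least

$$\frac{1-1/\sqrt2}{2T}\cdot\frac{\Phi(TD)}{2\sqrt2}\ge\frac{\Phi(TD)}{20\,T}.\qquad∎$$

### 5.2 Every Set of Model Preferences

**Theorem 7.** *For every finite nonempty $\mathcal P$ and all user counts $r$,*

$$\max_{S\text{ with user counts }r}\hat R_S(\mathcal X_K(\mathcal P))\asymp\Psi(r)/T.$$

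*Proof.* Theorem 3 gives the upper bound. For the lower bound, we construct one sample for the first two terms of $\Psi$ and another for the third.

Assign users $k,k+K,k+2K,\dots$ to model $k$, and let $T_k$ be their total count. Each $r_{k+mK}$ is at least the average of the $r_i$ with $(m+1)K<i\le(m+2)K$. Hence $T_k\ge\max(r_k,\lceil T_0/K\rceil)$. Let group $k$ rate an item sequence attaining $\phi(T_k)$. Then

$$W_S\ge\sum_k\phi(T_k)\ge\frac12\Big(\sum_{k\le K}\phi(r_k)+K\phi(\lceil T_0/K\rceil)\Big).$$

For the third term, one set of $K$ vectors must serve users with different counts. Let $k=\max(2,\lfloor\sqrt K\rfloor)$. Let $\Delta=\phi(1)$, which is half the largest range of a coordinate over $\mathcal P$. If $\Delta=0$, then $\Psi=0$ and there is nothing to prove. Otherwise, Khintchine's inequality and Massart's lemma, applied after centering, give

$$\Delta/\sqrt2\le\phi_k(t)/\sqrt t\le\Delta\sqrt{2\ln k}.$$

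The users with $r_i>0$ can therefore be divided into $m\le1+\log_2(2\sqrt{\ln k})$ groups, within each of which $\phi_k(r_i)/\sqrt{r_i}$ varies by a factor of at most $2$. We have $m=1$ if $k=2$, and $m\le k$ otherwise. In both cases $mk\le K$.

In each group, let $t$ be the least count, and take $J,Q$ attaining $\phi_k(t)$. Let user $i$ of the group rate the sequence $J_i$ obtained by repeating and padding $J$ to length $r_i$. Then

$$b_{J_i}(Q)\ge\tfrac12\sqrt{r_i/t}\;\phi_k(t)\ge\tfrac14\phi_k(r_i).$$

The chosen sets $Q$ contain at most $K$ vectors in total. Fix them as columns of $V$ and optimize only $U$. By (6),

$$W_S\ge\tfrac14\sum_i\phi_k(r_i)\gtrsim\sum_i\phi_K(r_i).\qquad∎$$

### 5.3 Other Norm Constraints

**Theorem 8.** *If $2<q<\infty$ and $S$ has no repeated entry, then $\hat R_S(\mathcal X_{K,q})\gtrsim B\,\Phi_q(S)/T$.*

*Proof.* Let $h=\min(\lfloor q\rfloor,H)$ and $s=2^h$. Since $s\le K$ and $s^{1/q}\le2$, we have $\frac12\mathcal X_s\subseteq\mathcal X_{K,q}$. Theorem 5 and equality in (3) give the user term of $\Phi_q$.

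For the item term, take $u_i=\mathbf e_{\kappa(i)}$ with $\kappa$ uniformly random, and put $z_j=\sum_{t:j_t=j}\sigma_tu_{i_t}$. Optimizing $V$ yields $B\sum_j\|z_j\|_{q'}$. The vector $z_j$ has at most $\min(c_j,K)$ nonzero entries. For $c_j\ge1$, Hölder's inequality therefore gives

$$\|z_j\|_{q'}\ge\min(c_j,K)^{-1/q}\|z_j\|_1.$$

By Khintchine's inequality and (8), $\mathbb E\|z_j\|_1\ge\frac12F_K(n_{:,j})=\frac12\sqrt{c_j\min(c_j,K)}$. Summing over $j$ completes the proof. ∎

## 6. Conclusion

For factorizations with $L_1$ and $L_\infty$ constraints, one explicit functional determines the Rademacher complexity of every sample and the absolute-loss minimax risk of every distribution. For a general set of model preferences, we found the exact order of the worst case for any given user counts.

Two questions remain for the $L_q$ classes: whether the factor $q/(q-2)$ can be removed, and what the exact order is when entries are repeated. We have also not treated faster rates for strongly convex losses.

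## References

[1] K. Moridomi, K. Hatano, and E. Takimoto, "Tighter generalization bounds for matrix completion via factorization into constrained matrices," IEICE Trans. Inf. & Syst., vol.E101-D, 2018.

[2] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," COLT, pp.545–560, 2005.

[3] R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro, "Learning with the weighted trace-norm under arbitrary sampling distributions," NIPS, 2011.

[4] R. Adamczak, J. Prochno, M. Strzelecka, and M. Strzelecki, "Norms of structured random matrices," arXiv:2112.14413.

[5] Y. Mansour, M. Mohri, J. Ro, and A.T. Suresh, "Three approaches for personalization with applications to federated learning," arXiv:2002.10619.

[6] Y. Deng and M. Qiao, "Collaborative learning with different labeling functions," arXiv:2402.10445.

[7] O. Klopp, Y. Lu, A.B. Tsybakov, and H.H. Zhou, "Structured matrix estimation and completion," arXiv:1707.02090.

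[8] B. Derrida and E. Gardner, "Solution of the generalised random energy model," J. Phys. C, vol.19, 1986.

[9] S.J. Montgomery-Smith, "The distribution of Rademacher sums," Proc. Amer. Math. Soc., vol.109, pp.517–522, 1990.

[10] A. Andoni, "High frequency moments via max-stability," ICASSP, 2017.

[11] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[12] M. Mohri, A. Rostamizadeh, and A. Talwalkar, Foundations of Machine Learning, MIT Press, 2012.

[13] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[14] S. Boucheron, G. Lugosi, and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[15] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
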